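\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newcommand{\mic}{\beta_{\rm mic}}
\newcommand{\mac}{\beta_{\rm mac}}
\renewcommand{\epsilon}{\varepsilon}

\title{Consumption-investment decisions with peak-averse preferences:\\
a sharp comparison of micro and macro wealth effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a past consumption peak can make the risky share rise with wealth across households and fall with wealth within them. We work in an infinite-horizon Black--Scholes market without labour income. The utility $U(c,h)$ is any upper semicontinuous function that is nondecreasing in consumption $c$ and nonincreasing in the peak $h$, such that $U(h,h)$ has a continuous positive derivative obeying Merton's growth condition. No concavity or complementarity is assumed. We compare two slopes of the risky share in log wealth, both averaged over market histories and over an arbitrary period $[0,T]$. The macro slope is the effect of starting richer, and the micro slope is the immediate effect of a gain on the stock. When the discount rate equals the interest rate $r$, some utility produces a positive macro slope and a negative micro slope if and only if the squared Sharpe ratio is less than $r$. Otherwise, for every utility in the class, a nonnegative macro slope is at most the micro slope, and the long-run mean risky share is at most Merton's proportion for the growth exponent of $U(h,h)$. We give the exact threshold for every discount rate. We also show that in the model of Liang, Luo and Yuan the implied relative risk aversion is not a smile in wealth once the peak is large.
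\end{abstract}

\section{Introduction}
Richer households keep a larger fraction of their wealth in risky assets (\cite{WY}). Yet a given household does not seem to raise this fraction when its wealth grows (\cite{BN}), and after a good return it may lower it slightly (\cite{Mee}). The memory of a past standard of living looks like a natural explanation. A household that has always been rich has a high consumption peak, while one that has just become rich has a low one, so the two need not invest alike.

This possibility is suggested by \cite{LLY}. Their agent faces a drawdown constraint, and her risk aversion changes when consumption crosses a fixed fraction of its running maximum $h$. She may be bolder below that level than above it. They report that the implied relative risk aversion is roughly a smile in wealth, and they relate its rising branch to the household evidence. The question behind their model does not depend on its functional form. Is there \emph{any} utility of consumption and its peak under which the risky share rises with wealth across households and falls with wealth within them?

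We answer this question in a Black--Scholes market with interest rate $r$, Sharpe ratio $\theta$ and discount rate $\gamma$. We call $U(c,h)$ \emph{peak-averse} if it is nondecreasing in $c$, nonincreasing in $h$, and meets the regularity and growth conditions of Definition \ref{defU}. Below the peak the agent may be loss averse, risk seeking or constrained, and her risk aversion may change any number of times. The \emph{macro slope} $\mac$ compares agents who have the same preferences, inherited peak and market history but different initial wealth. The \emph{micro slope} $\mic$ measures the immediate response to a small gain on the stock. Both are slopes of the risky share in log wealth, averaged over market histories and over a period $[0,T]$.

Our main result, Theorem \ref{main}, is that the answer depends on the parameters only through the condition
\begin{equation}\label{market}
\theta^2+2(r-\gamma)\ \ge\ \theta\sqrt{\gamma},
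\end{equation}
which reads $\theta^2\ge r$ when $r=\gamma$. If \eqref{market} holds, then for every peak-averse utility and every $T$,
\[
\mac\ge0\quad\Longrightarrow\quad\mic\ge\mac .
\]
If \eqref{market} fails, some peak-averse utility has $\mic<0<\mac$ for some initial wealth and some $T$. The calibration of \cite{LLY} has $\theta^2\approx0.071$ and $r=\gamma=0.04$, so in their market no peak-averse utility gives this pattern of signs. In any market with $r=\gamma$, the pattern requires an agent who in some state holds more than twice the Kelly proportion $(\mu-r)/\sigma^2$.

The theorem rests on a comparison of two agents with the same marginal utility of wealth, one of whom received a gain at time zero and the other a moment ago. Under \eqref{market}, the first on average has higher log wealth, consumes more and holds a smaller risky share (Theorem \ref{oldnew}). The same comparison limits the effect of gambling to regain a lost standard of living. Under \eqref{market}, if $U(h,h)$ has constant relative risk aversion $\rho$, the long-run mean risky share is at most Merton's proportion for $\rho$, however bold the agent is below her peak (Theorem \ref{merton}). Finally, in the model of \cite{LLY} we show that for all large $h$ the implied relative risk aversion falls, rises, and falls again before the peak is updated (Proposition \ref{smile}).

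These comparisons concern expectations, and they can fail state by state. The micro slope is an effect on impact, and we make no claim about regressions on changes over several years. Labour income, inertia and differences in tastes lie outside the model.

The paper proceeds as follows. Section \ref{model} sets up the problem. Section \ref{dual} constructs the solution in dual form, and Section \ref{verif} states the verification theorem. Section \ref{effects} contains the main results. Section \ref{example} treats the model with a change of risk aversion, and Section \ref{concl} concludes. The longer proofs are in the appendices.

\vskip 5pt
{\bf Related literature.} Dependence on the consumption peak goes back to \cite{Due}. It enters the problem of \cite{Mer} as a constraint in \cite{Dyb}, \cite{Arun} and \cite{JP}, and as a reference level in \cite{GHR}, \cite{DLPY}, \cite{LYZ} and \cite{LLY}. The last four papers raise the peak by a myopic first-order condition. \cite{KW} discovered that this rule is suboptimal. They solved the problem by singular control for concave utilities of an index that is affine in $c$, under monotonicity conditions that order the free boundaries. \cite{Jeon} treats two adjustable standards in a similar way. Our comparison needs the solution without concavity, so we prove it as a tool in Sections \ref{dual} and \ref{verif}. The construction uses the martingale method of \cite{CH}, the running-supremum form found in \cite{BEK} and \cite{Rie}, the Wiener--Hopf form of the bad news principle due to \cite{Boy}, and the single-crossing idea of \cite{MS}.

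The closest work on our question is \cite{CJK18,CJK22}. In a model with power utility and costly consumption changes, they show that the risky share never exceeds Merton's proportion. They also simulate the regression of \cite{BN} and find that its sign depends on the market path. We obtain inequalities in expectation for a whole class of utilities, together with the exact set of markets in which they hold. Comparisons of short-run and long-run responses are known as Le Chatelier principles; see \cite{MR} and \cite{DQS}. Those results derive monotone responses from complementarity. Here consumption, wealth and the risky share need not be monotone in the peak, and the sign appears only after averaging over the Brownian drawdown.

\section{Model Formulation}\label{model}
Let $B$ be a Brownian motion with its augmented natural filtration. There is a bank account with rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$. An agent who consumes at rate $c_t$ and holds the amount $\pi_t$ in the stock has wealth
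\[
dX_t=\big(rX_t+(\mu-r)\pi_t-c_t\big)dt+\sigma\pi_t\,dB_t,\qquad X_0=x_0 .
\]
Her peak is $h_t=h_0\vee\sup_{t'\le t}c_{t'}$, where the constant $h_0>0$ is inherited. A progressively measurable pair $(c,\pi)$ is \emph{admissible} if $c\ge0$ has locally bounded paths, $\int_0^t\pi_{t'}^2\,dt'<\infty$ for all $t$, and $X\ge0$. For a discount rate $\gamma>0$, the problem is
\begin{equation}\label{problem}
V(x_0,h_0)=\sup_{(c,\pi)}\E\int_0^\infty e^{-\gamma t}U(c_t,h_t)\,dt .
\end{equation}
We use the constants
\[
\theta=\frac{\mu-r}{\sigma},\qquad \kappa=\frac{\mu-r}{\sigma^2},\qquad k=\frac{\theta^2}{2},\qquad m=r-\gamma+k,\qquad \nu=\frac mk .
\]
Let $-a<0$ and $q>1$ be the roots of $kx^2-mx-\gamma=0$, and put $p=a+1$ and $n=q-1$. Then $kaq=\gamma$ and $kpn=r$.

\begin{definition}\label{defU}
A function $U:\{0\le c\le h,\ h\ge h_0\}\to[-\infty,\infty)$ is \emph{peak-averse} if
\begin{enumerate}
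\item[(i)] $U$ is upper semicontinuous, nondecreasing in $c$ and nonincreasing in $h$;
\item[(ii)] $u(h):=U(h,h)$ is finite and continuously differentiable, and $0<u'(h)\le Kh^{-\rho}$ for some constants $K$ and $\rho>1/p$.
\end{enumerate}
\end{definition}

Throughout, $U$ is peak-averse. The inequality $\rho>1/p$ is the well-posedness condition of Merton's problem with relative risk aversion $\rho$. We fix $\rho'\in(1/p,1)$ with $\rho'\le\rho$; the bound in (ii) also holds for $\rho'$, with another constant. The value $-\infty$ encodes constraints, and we set
\[
W_{\rm bkrp}(h)=\frac1r\inf\{c:U(c,h)>-\infty\}.
\]

\begin{remark}
Subject to (ii), the class contains the utilities of $c/h^\alpha$ in \cite{GHR} and the exponential, S-shaped and piecewise exponential utilities of $c-\alpha h$ in \cite{DLPY}, \cite{LYZ} and \cite{LLY}, for $0\le\alpha<1$. A drawdown or ratchet constraint can be added to any member by setting $U=-\infty$ for $c<\lambda h$, where $\lambda\le1$.
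\end{remark}

\section{Derivation of the Solution in Dual Form}\label{dual}
We write the marginal utility of wealth as $e^{-z}$, so that a larger $z$ means a richer agent. Let
\[
F(z,h)=\max_{0\le c\le h}\{U(c,h)-e^{-z}c\},
\]
and let $\hat c(z,h)$ be the largest maximizer. Then $\hat c$ is nondecreasing in $z$, and $F$ is convex in $e^{-z}$ and upper semicontinuous in $h$. Moreover $u(h)-e^{-z}h\le F(z,h)\le u(h)$ and
\begin{equation}\label{env}
F(z',h)-F(z,h)=\int_z^{z'}e^{-t}\hat c(t,h)\,dt .
\end{equation}
Let $h\le h'$. We have $U(c,h')\le U(c,h)$ for $c\le h$, and $U(c,h')\le u(c)$ for $h<c\le h'$. Hence
\begin{equation}\label{up}
F(z,h')\le F(z,h)+\int_h^{h'}\big(u'(l)-e^{-z}\big)^+dl .
\end{equation}

A higher peak is permanent, so it should be judged by its effect in states worse than the present one. Accordingly we define
\[
G(z,h)=\int_0^\infty qe^{-qt}F(z-t,h)\,dt,\qquad \bar G(z,h)=\max_{h'\ge h}G(z,h').
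\]
The function $G(z,\cdot)$ is finite, and it is upper semicontinuous by Fatou's lemma. By \eqref{up} it is nonincreasing beyond $(Ke^z)^{1/\rho}$. So it has a smallest maximizer $\eta(z,h)$ on $[h,\infty)$, and
\begin{equation}\label{growth}
\eta(z,h)\le h\vee(Ke^z)^{1/\rho}.
\end{equation}

\begin{lemma}\label{cross}
\begin{enumerate}
\item[(a)] For $h<h'$ let $f=F(\cdot,h')-F(\cdot,h)$ and $g=G(\cdot,h')-G(\cdot,h)$. If $f(z)>0$, then $\hat c(z,h')>h$. The functions $f^+$ and $g^+$ are nondecreasing, and $g\le f^+$.
\item[(b)] The functions $\eta$ and $\bar G-G$ are nondecreasing in $z$, and $\eta(z,\eta(b,h))=\eta(z\vee b,h)$.
\item[(c)] Put $c(z,h)=\hat c(z,\eta(z,h))$. If $\eta(z,h)>h$, then $c(z,h)=\eta(z,h)$. In particular $c(\cdot,h)$ is nondecreasing.
\end{enumerate}
\end{lemma}

Next we define
\begin{align*}
v(z,h)&=\frac1\gamma\int_0^\infty ae^{-at}\bar G(z+t,h)\,dt,&
C(z,h)&=\int_0^\infty ne^{-nt}\hat c\big(z-t,\eta(z,h)\big)\,dt,\\
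W(z,h)&=\frac1r\int_0^\infty pe^{-pt}C(z+t,h)\,dt,&
s(z,h)&=p\Big(1-\frac{C(z,h)}{rW(z,h)}\Big).
\end{align*}
The integrals converge, because \eqref{up} and \eqref{growth} give $\bar G=O(e^{(1/\rho'-1)z})$ and $C=O(e^{z/\rho})$ as $z\to\infty$. We shall see that $v$ is the dual value function, $W$ is wealth, and $s$ is the risky share in units of the Kelly proportion $\kappa$.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(a)] $v$ is nonincreasing in $h$, and $v_z=e^{-z}W$.
\item[(b)] $W(\cdot,h)$ is a locally Lipschitz increasing bijection from $\mathbb R$ onto $(W_{\rm bkrp}(h),\infty)$, and $(\ln W)_z=s$ almost everywhere. We have $0<s\le p$, and $s(z,h)-p^2z/4$ is nonincreasing in $z$.
\item[(c)] Let $h'=\eta(b,h)$. For $z\ge b$, each of $v$, $W$ and $s$ takes the same value at $(z,h)$ and $(z,h')$. On $(-\infty,b]$ the function $s(\cdot,h')$ is locally Lipschitz.
\end{enumerate}
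\end{lemma}

Both lemmas are proved in Appendix \ref{appB}.

\section{Verification Theorem and Optimal Strategy}\label{verif}
\begin{theorem}[Verification Theorem]\label{ver}
Let $U$ be peak-averse and $x_0>W_{\rm bkrp}(h_0)$. Define $z_0$ by $W(z_0,h_0)=x_0$, and put
\[
Z_t=z_0+mt+\theta B_t,\qquad \bar Z_t=\max_{t'\le t}Z_{t'},\qquad H_t=\eta(\bar Z_t,h_0),\qquad S_t=s(Z_t,H_t).
\]
Problem \eqref{problem} has an optimal strategy, unique up to $dt\otimes\mathbb P$-null sets. It is given by
\[
c^*_t=\hat c(Z_t,H_t),\qquad X^*_t=W(Z_t,H_t),\qquad \pi^*_t=\kappa S_tX^*_t,
\]
and the peak process of $c^*$ is $H$. The value is $V(x_0,h_0)=v(z_0,h_0)+e^{-z_0}x_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

By Lemma \ref{reg}, $V_x=e^{-z}$ at $x=W(z,h)$, and the implied relative risk aversion $-xV_{xx}/V_x$ equals $1/s$ almost everywhere. Both $c^*$ and $H$ may jump.

\section{Micro and Macro Wealth Effects}\label{effects}
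For a process $\phi$ and $T>0$ we write $\av{\phi}=\frac1T\E\int_0^T\phi_t\,dt$. Our comparisons hold under the leverage bound
\begin{equation}\label{L}
s(z,h)\le1+\nu\qquad\text{for all }z\in\mathbb R,\ h\ge h_0 .
\end{equation}
For $r=\gamma$ we have $\nu=1$, and \eqref{L} says that the agent never holds more than twice the Kelly proportion. We shall see that \eqref{market} implies \eqref{L} for every peak-averse utility.

\subsection{Old money and new money}
Fix $\epsilon>0$ and consider two agents with the same $U$ and $h_0$ in the same market. The first starts from $z_0+\epsilon$. The second starts from $z_0$, and at time $t$ receives an unexpected gain that raises $Z_t$ by $\epsilon$. They then have the same marginal utility of wealth. For a function $\phi$ of the state, we write
\[
\phi^{\rm old}_t=\phi\big(Z_t+\epsilon,\eta(\bar Z_t+\epsilon,h_0)\big),\qquad
\phi^{\rm new}_t=\phi(Z_t+\epsilon,H_t).
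\]

\begin{theorem}\label{oldnew}
Let $U$ be peak-averse and assume \eqref{L}. For all $z_0\in\mathbb R$, $\epsilon>0$ and $T>0$,
\[
\av{s^{\rm old}}\le\av{s^{\rm new}},\qquad
\av{\ln W^{\rm old}}\ge\av{\ln W^{\rm new}},\qquad
\av{c^{\rm old}}\ge\av{c^{\rm new}} .
\]
\end{theorem}

The proof needs two lemmas. The first turns the fact that a higher peak is unwelcome into inequalities for wealth and consumption.

\begin{lemma}\label{key}
Assume \eqref{L} and let $h'=\eta(b,h)$. Let $\omega\ge0$ be continuous on $(-\infty,b]$, with $e^{-\nu z}\omega(z)$ nondecreasing and $\int_{-\infty}^b(1+|z|)\omega\,dz<\infty$. Then
\[
\int_{-\infty}^b\ln\frac{W(z,h')}{W(z,h)}\,\omega(z)\,dz\ge0,\qquad
\int_{-\infty}^b\big(c(z,h')-c(z,h)\big)\omega(z)\,dz\ge0 .
\]
\end{lemma}
\begin{proof}
Put $\Lambda=\ln W(\cdot,h')-\ln W(\cdot,h)$ and $\Phi=v(\cdot,h)-v(\cdot,h')$. By Lemma \ref{reg}, $\Phi\ge0$, $\Phi(b)=0$, $|\Lambda(z)|\le p(b-z)$, and
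\[
\Lambda(z)\ge1-\frac{W(z,h)}{W(z,h')}=-\frac{e^z\Phi'(z)}{W(z,h')} .
\]
The function
\[
\zeta(z)=\frac{e^z\omega(z)}{W(z,h')}=e^{-\nu z}\omega(z)\cdot\frac{e^{(1+\nu)z}}{W(z,h')}
\]
is nonnegative and, by \eqref{L}, nondecreasing. So for $z_1<b$,
\begin{equation}\label{parts}
\int_{z_1}^b\Lambda\omega\,dz\ge-\int_{z_1}^b\Phi'\zeta\,dz=\Phi(z_1)\zeta(z_1)+\int_{z_1}^b\Phi\,d\zeta\ge0 .
\end{equation}
Letting $z_1\to-\infty$ gives the first inequality.

For the second, put $I(z)=\int_z^be^{-t}\big(c(t,h')-c(t,h)\big)dt$ for $z\le b$, and note that $c(t,h')=\hat c(t,h')$ for $t\le b$. We claim that $I\ge0$. Let $F^0(t)=F(t,\eta(t,h))$. For $t<t'$,
\[
F^0(t')\ge F\big(t',\eta(t,h)\big)\ge F^0(t)+(e^{-t}-e^{-t'})\,c(t,h).
\]
The first step holds because, if the two peaks differ, then $g(t')>0$ and hence $f(t')>0$ in Lemma \ref{cross}(a). Since $c(\cdot,h)$ is monotone, Riemann sums give $\int_z^be^{-t}c(t,h)\,dt\le F^0(b)-F^0(z)$. As $F^0(b)=F(b,h')$, formula \eqref{env} yields
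\[
I(z)\ge F^0(z)-F(z,h').
\]
Wherever $I(z)<0$, Lemma \ref{cross}(a) therefore gives $\hat c(z,h')>\eta(z,h)\ge c(z,h)$. If $I(z)<0$ for some $z$, the integrand of $I$ is thus positive from $z$ to the next zero of $I$, so $I(z)>0$. This contradiction proves the claim.

By \eqref{L} we have $1+\nu>0$, so $e^z\omega$ is nondecreasing. Now integrate by parts as in \eqref{parts}, with $I$ and $e^z\omega$ in place of $\Phi$ and $\zeta$.
\end{proof}

The second lemma shows that Brownian motion supplies weights of this kind.

\begin{lemma}\label{weight}
Under $T^{-1}dt\otimes\mathbb P$ on $[0,T]\times\Omega$, the pair $(Z_t,\bar Z_t)$ has a density $w_b(z)$ on $\{z\le b,\ b\ge z_0\}$. For each $b$, both $w_b$ and its derivative $w_b'$ satisfy the hypotheses on $\omega$ in Lemma \ref{key}.
\end{lemma}
\begin{proof}
Put $x=2b-z-z_0\ge0$. By the reflection principle and Girsanov's theorem, the density of $(Z_t,\bar Z_t)$ at a fixed time $t$ is
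\[
\frac1k\,e^{-\nu(b-z)}\cdot\frac{x}{\sqrt{2\pi\theta^2t^3}}\exp\Big(-\frac{(x-mt)^2}{2\theta^2t}\Big).
\]
The factor after the dot is the density of the first passage time of $Z-z_0$ to $x$. Let $N$ be the standard normal distribution function. Integration over $t$ gives
\begin{equation}\label{dens}
w_b(z)=\frac{e^{-\nu(b-z)}}{kT}\,\psi(x),\qquad
\psi(x)=\mathbb P(\bar Z_T-z_0\ge x)=N(d)+e^{\nu x}N\Big(\frac{-mT-x}{\theta\sqrt T}\Big),
\end{equation}
where $d=(mT-x)/(\theta\sqrt T)$. Hence $w_b'(z)=(kT)^{-1}e^{-\nu(b-z)}\chi(x)$, with
\[
\chi=\nu\psi-\psi'=\nu N(d)+\frac{2N'(d)}{\theta\sqrt T},\qquad
\chi'(x)=-\frac{2xN'(d)}{\theta^3T^{3/2}}\le0 .
\]
Both $\psi$ and $\chi$ decrease on $[0,\infty)$ to zero, at a Gaussian rate. Since $x$ is decreasing in $z$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oldnew}]
All the averages are finite by \eqref{growth} and Lemma \ref{reg}. Apply Lemma \ref{weight} to $Z+\epsilon$, and fix the value $b$ of $\bar Z_t+\epsilon$. By Lemma \ref{cross}(b), the peaks of new and old money are $h=\eta(b-\epsilon,h_0)$ and $h'=\eta(b,h)$. Lemma \ref{key} with $\omega=w_b$, integrated over $b$, gives the inequalities for wealth and consumption. For the share, recall that $\Lambda(b)=0$ and use Lemma \ref{key} with $\omega=w_b'$:
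\begin{equation}\label{share}
\int_{-\infty}^b\big(s(z,h')-s(z,h)\big)w_b\,dz=\int_{-\infty}^b\Lambda'w_b\,dz=-\int_{-\infty}^b\Lambda w_b'\,dz\le0 .
\end{equation}
Integration over $b$ completes the proof.
\end{proof}

\begin{remark}
None of the three inequalities holds state by state. Take $U=c^{1-R}h^{R-\rho}$ with $1/p<R<\rho<1$, which is possible in every market. As $z\to-\infty$, both $c(z,h)$ and $W(z,h)$ are asymptotic to constant multiples of $h^{1-\rho/R}e^{z/R}$, which decreases in $h$. So $\Lambda$ is negative far below $b$ when $h<h'$, and $\Lambda'$ is positive somewhere. After a deep fall, old money is poorer and consumes less, and in some states it is bolder.
\end{remark}

\subsection{The two slopes}
\begin{definition}\label{slopes}
For given $U$, $h_0$, $x_0$ and $T$, the macro and micro slopes are
\[
\mac=\frac{\partial_{z_0}\av{S}}{\partial_{z_0}\av{\ln X^*}},\qquad
\mic=\frac{\av{s_z(Z,H)}}{\av{S}} .
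\]
The macro slope is defined wherever both derivatives exist and the denominator is nonzero.
\end{definition}

Since $z_0$ is an increasing function of $x_0$, the macro slope is the slope of the mean share against mean log wealth as initial wealth varies. A small surprise return on the stock moves $Z_t$ by the same amount in every state. Per unit of that move, the share changes by $s_z$ and log wealth by $S$. So the micro slope is the mean change in the share divided by the mean change in log wealth. It is also the $S$-weighted mean of $\partial s/\partial\ln x$ at a fixed peak. By Lemma \ref{reg}, $s_z(Z_t,H_t)$ exists almost surely for $t>0$ and is at most $p^2/4$.

\begin{corollary}\label{cor}
Let $U$ be peak-averse, assume \eqref{L}, and let $T>0$. Then $\mac$ is defined for almost every $x_0$. Wherever it is defined,
\begin{equation}\label{derivs}
\partial_{z_0}\av{S}\le\av{s_z(Z,H)},\qquad \partial_{z_0}\av{\ln X^*}\ge\av{S}>0 .
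\end{equation}
In particular, $\mac\ge0$ implies $\mic\ge\mac$.
\end{corollary}
\begin{proof}
By Theorem \ref{oldnew}, raising $z_0$ by $\epsilon$ changes $\av S$ by at most
\[
\av{s(Z+\epsilon,H)-s(Z,H)}\le p^2\epsilon/4,
\]
and changes $\av{\ln X^*}$ by at least $\av{\ln W(Z+\epsilon,H)-\ln W(Z,H)}>0$. So $\av S-p^2z_0/4$ and $\av{\ln X^*}$ are monotone in $z_0$, and hence differentiable almost everywhere. Divide by $\epsilon$ and let $\epsilon\downarrow0$. The first difference quotient is at most $p^2/4$ and the second is nonnegative, so Fatou's lemma gives \eqref{derivs}.
\end{proof}

\begin{theorem}[Main theorem]\label{main}
For given $r$, $\mu$, $\sigma$ and $\gamma$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\theta^2+2(r-\gamma)\ge\theta\sqrt\gamma$.
\item[(b)] Every peak-averse utility satisfies \eqref{L}.
\item[(c)] For every $h_0$, every peak-averse $U$, every $T$, and every $x_0$ at which $\mac$ is defined and nonnegative, we have $\mic\ge\mac$.
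\item[(d)] There are no $h_0$, peak-averse $U$, $x_0$ and $T$ with $\mic<0<\mac$.
\end{enumerate}
\end{theorem}
\begin{proof}
The number $a$ is the positive root of $kx^2+mx=\gamma$. Hence $a\le\nu$ if and only if $m>0$ and $2m^2/k\ge\gamma$. This is the inequality $2m\ge\theta\sqrt\gamma$, which is (a). Under (a) we therefore have $s\le p=1+a\le1+\nu$, which is (b). Corollary \ref{cor} shows that (b) implies (c), and (c) clearly implies (d). If (a) fails, then $\nu<a$, and Appendix \ref{appC} constructs a utility that violates (d).
\end{proof}

\begin{remark}
The constant in \eqref{L} is also sharp. If $0\le\nu<a$, the counterexample in Appendix \ref{appC} can be chosen with $\sup s$ arbitrarily close to $1+\nu$.
\end{remark}

\subsection{The long-run risky share}
The next bound involves only the utility $u$ of constant consumption streams.

\begin{theorem}\label{merton}
If \eqref{market} holds, then for every peak-averse $U$, with $\rho$ as in Definition \ref{defU}, and every $x_0>W_{\rm bkrp}(h_0)$, there is a constant $K_1$ such that
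\[
\frac1T\,\E\int_0^T\frac{\pi^*_t}{X^*_t}\,dt\le\frac{\mu-r}{\rho\sigma^2}+\frac{K_1}{T}\qquad\text{for all }T>0 .
\]
If \eqref{market} fails and $m>0$, there are a peak-averse $U$ with $U(h,h)=h^{1-\rho}$ and an initial state for which the left side has a limit greater than $(\mu-r)/(\rho\sigma^2)$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Under \eqref{market} we have \eqref{L} and $m>0$. Inequality \eqref{share}, with $h=h_0$, $h'=\eta(b,h_0)$ and the density of $(Z,\bar Z)$, gives
\[
\av S\le\int_{\mathbb R}s(z,h_0)\varrho(z)\,dz,\qquad
\varrho(z)=\frac1{kT}\int_{(z_0-z)^+}^\infty e^{-\nu y}\psi(z-z_0+2y)\,dy .
\]
Here $\varrho$ is the marginal density of $Z$ obtained from \eqref{dens}. It is at most $e^{-\nu(z_0-z)^+}/(mT)$, so the region $z<z_0$ contributes at most $p/(\nu mT)$.

By \eqref{growth}, $W(z,h_0)=O(e^{z/\rho})$ as $z\to\infty$. So there is a constant $K_2$ with $\int_{z_0}^z(s(t,h_0)-1/\rho)\,dt\le K_2$ for all $z\ge z_0$. Since $\varrho$ decreases to zero on $[z_0,\infty)$, integration by parts gives
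\[
\int_{z_0}^\infty\big(s(z,h_0)-1/\rho\big)\varrho(z)\,dz\le K_2\varrho(z_0)\le\frac{K_2}{mT}.
\]
This proves the first assertion. The second is proved in Appendix \ref{appC}.
\end{proof}

\section{The Model with a Change of Risk Aversion}\label{example}
We now take the specification of \cite{LLY}. Let $r=\gamma$, $0<\lambda\le\alpha<1$ and $\beta_1,\beta_2>0$. Put $U=-\infty$ for $c<\lambda h$, and otherwise
\[
U(c,h)=\frac{1-e^{-\beta_i(c-\alpha h)}}{\beta_i},\qquad i=1\text{ if }c<\alpha h,\quad i=2\text{ if }c\ge\alpha h .
\]
Write $z_-=-(\alpha-\lambda)\beta_1h$ and $z_+=(1-\alpha)\beta_2h$. Consumption leaves its floor at $z=z_-$ and reaches the peak at $z=z_+$.

\begin{proposition}\label{smile}
\begin{enumerate}
\item[(a)] The equation
\begin{equation}\label{root}
(1-\alpha)n-q\ell+\big[1-\alpha+(\alpha-\lambda)e^{-n(z_+-z_-)}\big]\ell^q=0
\end{equation}
has a unique root $\ell(h)$ in $(0,1)$, and $\ell(h)<1-\alpha$. The peak $h$ is raised exactly when $z>b(h):=z_+-\ln\ell(h)$, that is, when wealth exceeds $W_{\rm updt}(h):=W(b(h),h)$.
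\item[(b)] As $h\to\infty$, the amount held in the stock at $W_{\rm updt}(h)$ tends to $\kappa/\big(r(1-\alpha)\beta_2\big)$.
\item[(c)] For all sufficiently large $h$, the implied relative risk aversion tends to infinity as $x\downarrow W_{\rm bkrp}(h)$, is strictly increasing near $x=W(z_+/2,h)$, is strictly decreasing just below $W_{\rm updt}(h)$, and is strictly increasing just above it. It therefore has at least two troughs, and it is not U-shaped even on $(W_{\rm bkrp}(h),W_{\rm updt}(h)]$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\begin{remark}
\cite{LLY} use the myopic value $1-\alpha$ in place of $\ell(h)$ and impose $v_h=0$ on the resulting curve. That curve lies in $\{z<b(h)\}$, where Appendix \ref{appD} shows that $v_h<0$. So their formula is not the value function. This is the defect that \cite{KW} found in related models, and for $\alpha=\lambda$ equation \eqref{root} is the one in their Corollary 3.6. The correction is large. The formulas of \cite{LLY} give the limit $\kappa(1-\alpha)^n/(r\beta_2)$ in (b). The true limit is $(1-\alpha)^{-q}$ times as large, a factor of about $7.5$ for their parameters $\alpha=0.7$, $r=0.04$, $\mu=0.12$ and $\sigma=0.3$.
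\end{remark}

\section{Conclusion}\label{concl}
Peak-averse preferences allow many shapes of implied risk aversion at a fixed peak, but their average behaviour in a Black--Scholes market is restricted. Under \eqref{market}, a gain raises the mean risky share at least as much on impact as it does when received at the start. No choice of reference point, loss aversion or change of risk aversion within the class can then make the macro slope positive and the micro slope negative. When \eqref{market} fails, some choice does. We have not treated labour income, stochastic investment opportunities, or micro slopes measured over long intervals.

\appendix
\section{Proof of the Verification Theorem}\label{appA}
We use the Wiener--Hopf factorization of Brownian motion (\cite{Kyp}, Chapter 6). Let $Z$ have drift $m'$ and variance rate $2k$, and let $\tau$ be an independent exponential time with rate $\delta$. Then $\bar Z_\tau-Z_0$ and $\bar Z_\tau-Z_\tau$ are independent and exponential, with respective rates
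\begin{equation}\label{WH}
\frac{\sqrt{m'^2+4k\delta}-m'}{2k}\qquad\text{and}\qquad\frac{\sqrt{m'^2+4k\delta}+m'}{2k}.
\end{equation}
These rates are $(a,q)$ for $(m',\delta)=(m,\gamma)$, and $(p,n)$ for $(m',\delta)=(m-2k,r)$.

For a finite adapted nondecreasing process $(h_t)$ with values in $[h_0,\infty)$, put
\[
J(h)=\E\int_0^\infty e^{-\gamma t}F(Z_t,h_t)\,dt .
\]
The quantity $\int_{h_0}^\infty(u'(l)-e^{-Z_t})^+dl$ is at most a constant times $e^{(1/\rho'-1)Z_t}$. This is integrable for $e^{-\gamma t}dt\otimes\mathbb P$, since $0<1/\rho'-1<a$. So by \eqref{up}, $J(h)$ is well defined in $[-\infty,\infty)$. By \eqref{WH}, $J(H)=v(z_0,h_0)$.

\emph{Step 1: $J(h)\le v(z_0,h_0)$.} For a constant level $l$, \eqref{WH} gives
\[
v(z,l)=\E_z\int_0^\infty e^{-\gamma t}F(Z_t,l)\,dt+\E_z\int_0^\infty e^{-\gamma t}(\bar G-G)(\bar Z_t,l)\,dt .
\]
By the strong Markov property, for a stopping time $\tau$,
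\[
\E\big[e^{-\gamma\tau}v(Z_\tau,l)\big]=\E\int_\tau^\infty e^{-\gamma t}\Big[F(Z_t,l)+(\bar G-G)\big(\max_{[\tau,t]}Z,l\big)\Big]dt,
\]
where the discounted term is zero on $\{\tau=\infty\}$. The function $\bar G-G$ is nonnegative and nondecreasing in $z$. So for stopping times $\tau\le\tau'$,
\begin{equation}\label{super}
\E\int_\tau^{\tau'}e^{-\gamma t}F(Z_t,l)\,dt\le\E\big[e^{-\gamma\tau}v(Z_\tau,l)\big]-\E\big[e^{-\gamma\tau'}v(Z_{\tau'},l)\big].
\end{equation}
Take a grid $h_0=l_0<\dots<l_L$ with $u(l_j)-u(l_{j-1})\le\epsilon$. Let $\tilde h_t$ be $h_t$ rounded down to the grid. Put $\tau_j=\inf\{t:h_t\ge l_j\}$ and $\tau_{L+1}=\infty$. Summing \eqref{super} over the intervals $(\tau_j,\tau_{j+1})$ gives
\begin{equation}\label{gap}
J(\tilde h)\le v(z_0,h_0)-\E\Sigma,\qquad
\Sigma=\sum_{j=1}^Le^{-\gamma\tau_j}\big[v(Z_{\tau_j},l_{j-1})-v(Z_{\tau_j},l_j)\big]\ge0 .
\end{equation}
By \eqref{up}, $F(Z_t,h_t)\le F(Z_t,\tilde h_t)+\epsilon+\int_{l_L}^\infty(u'(l)-e^{-Z_t})^+dl$. Along grids with $\epsilon\to0$ and $l_L\to\infty$, dominated convergence gives $J(h)\le v(z_0,h_0)-\limsup\E\Sigma$.

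\emph{Step 2: the upper bound for $V$.} Let $M_t=e^{-(r+k)t-\theta B_t}$, so that $e^{-\gamma t-Z_t}=e^{-z_0}M_t$. For an admissible strategy, $MX+\int_0^\cdot M_tc_t\,dt$ is a nonnegative local martingale. Hence $\E\int_0^\infty M_tc_t\,dt\le x_0$. The objective is therefore well defined, and
\begin{equation}\label{weak}
\E\int_0^\infty e^{-\gamma t}U(c_t,h_t)\,dt\le J(h)+e^{-z_0}\E\int_0^\infty M_tc_t\,dt\le v(z_0,h_0)+e^{-z_0}x_0 .
\end{equation}

\emph{Step 3: attainment.} We have $c^*\le H$. If $H_t>h_0$, Lemma \ref{cross}(c) shows that $c^*=H_t$ at a time in $[0,t]$ when $Z=\bar Z_t$. So $H$ is the peak process of $c^*$. Under the risk-neutral measure $Z$ has drift $m-2k$, and \eqref{WH} gives $\E\int_0^\infty M_tc^*_t\,dt=W(z_0,h_0)=x_0$. By Lemma \ref{cross}(b) and the Markov property,
\[
M_t^{-1}\,\E\Big[\int_t^\infty M_{t'}c^*_{t'}\,dt'\,\Big|\,\mathcal F_t\Big]=W(Z_t,H_t).
\]
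Martingale representation yields a portfolio $\pi^*$ that finances $c^*$ with this wealth process. Equality then holds throughout \eqref{weak}.

Between a rational time $t$ and the next time at which $Z=\bar Z$, the process $H$ is constant. Also $W(\cdot,H_t)$ has a locally Lipschitz derivative on $(-\infty,\bar Z_t]$. Taking the covariation with $B$ on such an interval gives $\sigma\pi^*=\theta W_z(Z,H)$. These intervals cover almost every time, so $\pi^*=\kappa SX^*$.

\emph{Step 4: uniqueness.} Let $(c,\pi)$ be optimal, with peak process $h$. Equality in \eqref{weak} shows that $J(h)=v(z_0,h_0)$, that the budget binds, and that $c_t$ attains the maximum in $F(Z_t,h_t)$ almost everywhere.

We first show that $h\ge H$ almost everywhere. Since $J(h\wedge H)+J(h\vee H)=J(h)+J(H)$, Step 1 gives $J(h\wedge H)=v(z_0,h_0)$. For $\epsilon\in(0,1)$ the utility $U(c,h)-\epsilon u(h)$ is peak-averse. Let $H^\epsilon$ be its peak process for the same $Z$. Then $H^\epsilon\le H$. As $\epsilon\downarrow0$, every limit point of $H^\epsilon_t$ maximizes $G(\bar Z_t,\cdot)$ by upper semicontinuity, so $H^\epsilon\to H$. Write $\mathcal U(h)=\E\int_0^\infty e^{-\gamma t}u(h_t)\,dt$, which is finite for $h\le H$ by \eqref{growth}. Step 1, applied to both utilities, gives
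\[
v(z_0,h_0)-\epsilon\,\mathcal U(h\wedge H)\le J(H^\epsilon)-\epsilon\,\mathcal U(H^\epsilon)\le v(z_0,h_0)-\epsilon\,\mathcal U(H^\epsilon).
\]
Hence $\mathcal U(h\wedge H)\ge\mathcal U(H)$, and $h\ge H$ almost everywhere.

Now fix $t>0$ with $h_t\ge H_t$ almost surely, and write $b=\bar Z_t$. For $l<l'$,
\begin{equation}\label{vdiff}
e^{-az}\big[v(z,l)-v(z,l')\big]=\frac a\gamma\int_z^\infty e^{-ay}\big[\bar G(y,l)-\bar G(y,l')\big]dy
\end{equation}
is nonincreasing in $z$. So the sum in \eqref{gap} satisfies
\[
\Sigma\ge e^{-\gamma t+a(\min_{[0,t]}Z-b)}\big[v(b,h_0)-v(b,\tilde h_t)\big].
\]
Along the grids of Step 1 we have $\E\Sigma\to0$, and $\tilde h_t\to h_t$ from below. The function $\bar G(z,\cdot)$ is upper semicontinuous and nonincreasing, hence left-continuous, and so is $v(z,\cdot)$. Fatou's lemma gives $v(b,h_t)=v(b,h_0)$ almost surely. By \eqref{vdiff}, $\bar G(b,h_t)=\bar G(b,h_0)$. Thus $h'=\eta(b,h_t)\ge h_t$ maximizes $G(b,\cdot)$ on $[h_0,\infty)$.

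Almost surely $\bar G(\cdot,h_0)$ is differentiable at $b$. For the pair $H_t\le h'$, the function $g$ of Lemma \ref{cross} then satisfies $g(b)=g'(b)=0$. Since $g'=q(f-g)$, we get $f(b)=0$. So $f\le0$ on $(-\infty,b]$, and $g(b)=0$ forces $f=0$ there. Hence $\hat c(z,h')\le H_t\le h_t$ for $z<b$, and so $F(z,h_t)\ge F(z,h')$. As $G(b,h_t)\le G(b,h')$, we conclude that
\[
F(\cdot,h_t)=F(\cdot,h')=F(\cdot,H_t)\quad\text{on }(-\infty,b].
\]
Given $\bar Z_t$, the variable $Z_t$ has a density, so this function is almost surely differentiable at $Z_t$. Its derivative determines the maximizer, and $c_t=c^*_t$. Since the budget binds, $c$ determines $X$, and $X$ determines $\pi$. \qed

\section{Proofs of the Lemmas in Section \ref{dual}}\label{appB}
\begin{proof}[Proof of Lemma \ref{cross}]
(a) If $\hat c(z,h')\le h$, then $f(z)\le0$, because $U$ is nonincreasing in the peak. So $f(z)>0$ implies $\hat c(t,h')>h\ge\hat c(t,h)$ for all $t\ge z$. By \eqref{env}, $f$ then increases on $[z,\infty)$. Thus $f^+$ is nondecreasing. As $g(z)$ is an average of $f$ over $(-\infty,z]$, we have $g\le f^+$. If $g(z)>0$, then $f\ge g(z)$ on $[z,\infty)$, and for $z'>z$,
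\[
g(z')=e^{-q(z'-z)}g(z)+\int_z^{z'}qe^{-q(z'-t)}f(t)\,dt\ge g(z).
\]

(b) At $z$, the level $\eta(z,h)$ gives a strictly larger value of $G$ than every level in $[h,\eta(z,h))$. By (a) this persists at each $z'>z$, so $\eta(z',h)\ge\eta(z,h)$. The function $\bar G-G$ is the supremum over $h'$ of the nondecreasing functions $g^+$. Now let $h'=\eta(b,h)$. For $z\ge b$ we have $\eta(z,h)\ge h'$, so $\eta(z,h')=\eta(z,h)$. For $z\le b$ we have $h'\le\eta(z,h')\le\eta(b,h')=h'$.

(c) Suppose that $h_1:=h\vee c(z,h)<\eta(z,h)$. For the pair $h_1<\eta(z,h)$ we have $g(z)>0$, hence $f(z)>0$, hence $c(z,h)>h_1$. This is a contradiction. For monotonicity, let $z<z'$. Either $\eta(z',h)>h$ and $c(z',h)=\eta(z',h)\ge c(z,h)$, or both peaks equal $h$ and the monotonicity of $\hat c$ applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reg}]
(a) The function $\bar G$ is nonincreasing in $h$, and so is $v$. As a function of $y=e^{-z}$, $\bar G$ is a maximum of convex functions. By \eqref{env}, the one with $h'=\eta(z,h)$ has derivative $-\frac qnC(z,h)$ at $y$, and this is a subgradient of $\bar G$. Hence $C(\cdot,h)$ is nondecreasing, and $\bar G_z=\frac qne^{-z}C$ almost everywhere. Since $aq/(\gamma n)=p/r$, it follows that $v_z=e^{-z}W$.

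(b) We first show that $C(\cdot,h)$ is unbounded. Suppose that $C\le C_0$. Since $\hat c$ is monotone, $\hat c(z-t,\eta(z,h))\le C_0/(1-e^{-nt})$. Also $U(c,h')\le u(h\vee c)$ for $h'\ge h$. So for all $z$,
\[
\bar G(z,h)\le\int_0^\infty qe^{-qt}\,u\Big(h\vee\frac{C_0}{1-e^{-nt}}\Big)dt<u(\infty),
\]
where the integral is finite because $u(l)=O(l^{1-\rho'})$. But $\bar G(z,h)\ge u(h')-\frac qne^{-z}h'$ for every $h'\ge h$. Letting $z\to\infty$ and then $h'\to\infty$ gives a contradiction.

It follows that $0\le C<rW$, so $0<s\le p$, and that $W\to\infty$ as $z\to\infty$. From its definition, $W$ is locally Lipschitz in $z$ and $W_z=p(W-C/r)=sW$ almost everywhere. For very negative $z$ we have $\eta(z,h)=h$. Moreover $e^{-z}(\hat c(z,h)-c)\le u(h)-U(c,h)$ whenever $U(c,h)$ is finite. So $\hat c$, $C$ and $rW$ all tend to $rW_{\rm bkrp}(h)$ as $z\to-\infty$. Finally, as measures in $z$,
\[
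ds=s(p-s)\,dz-\frac{p}{rW}\,dC\le\frac{p^2}{4}\,dz .
\]

(c) By Lemma \ref{cross}(b), $\eta(z,h')=\eta(z,h)$ for $z\ge b$, which gives the first claim. For $z\le b$ we have $\eta(z,h')=h'$. There $C(\cdot,h')$ is absolutely continuous with the bounded derivative $n(\hat c-C)$, which gives the second.
\end{proof}

\section{The Counterexample for Section \ref{effects}}\label{appC}
Assume $\nu<a$. The number $\nu_\delta=(\sqrt{m^2+4k\delta}+m)/(2k)$ decreases to $\max(\nu,0)$ as $\delta\downarrow0$. So we can choose $\delta>0$, $\rho$ and $R$ with
\[
1+\nu_\delta<1/\rho<1/R<p .
\]

\emph{Step 1: a homogeneous utility.} Let $U(c,h)=c^{1-R}h^{R-\rho}$. This is a shortfall-averse utility of \cite{GHR}, and it is peak-averse for every $h_0>0$. We have $G(z+\rho\ln l,lh)=l^{1-\rho}G(z,h)$ for $l>0$, and $0<G(z,h)\le h^{1-\rho}$. So $G(z,\cdot)$ has a smallest maximizer on $(0,\infty)$, of the form $\eta_0e^{z/\rho}$ with $\eta_0>0$. Whenever $h\le\eta_0e^{z/\rho}$, it follows that
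\[
\eta(z,h)=\eta_0e^{z/\rho},\qquad v(z,h)=v^0(z),\qquad W(z,h)=\xi(z),\qquad s(z,h)=1/\rho,
\]
where $v^0$ is a positive multiple of $e^{(1/\rho-1)z}$ and $\xi=e^z(v^0)'$.

For $z\le0$ put $\Phi=v^0-v(\cdot,\eta_0)$ and $\Lambda=\ln(W(\cdot,\eta_0)/\xi)$. Then $0\le\Phi\le v^0$ and $\Phi(0)=\Lambda(0)=0$. Since
\[
\hat c(z,h)=h\wedge\big((1-R)h^{R-\rho}e^z\big)^{1/R},
\]
the function $e^{-z/R}C(z,\eta_0)$ is bounded and nonincreasing on $\mathbb R$. Hence $rW\le pC/(p-1/R)$ at $h=\eta_0$, and by scaling $s\le1/R$ everywhere. Also $W(z,\eta_0)=O(e^{z/R})=o(\xi(z))$ as $z\to-\infty$. So $\Phi$ is not identically zero.

Let $D$ be exponential with any rate $\nu'\in(0,1/\rho-1)$. The function $\zeta=e^{(1+\nu')z}/\xi$ is strictly \emph{decreasing}, and $\Phi\zeta=O(e^{\nu'z})$ as $z\to-\infty$. From $\Lambda\le W(\cdot,\eta_0)/\xi-1=-e^z\Phi'/\xi$ we get
\[
\int_{-\infty}^0\Lambda e^{\nu'z}\,dz\le\int_{-\infty}^0\Phi\,d\zeta<0 .
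\]
Since $s(\cdot,\eta_0)=1/\rho+\Lambda'$, another integration by parts gives
\begin{equation}\label{excess}
\E\,s(-D,\eta_0)=\frac1\rho-\nu'^2\int_{-\infty}^0\Lambda e^{\nu'z}\,dz>\frac1\rho .
\end{equation}

Take $h_0=1$ and $\eta_0e^{z_0/\rho}>1$. By scaling,
\[
X^*_t=e^{\bar Z_t/\rho}\,W(Z_t-\bar Z_t,\eta_0),\qquad S_t=s(Z_t-\bar Z_t,\eta_0).
\]
If $m>0$, then $\bar Z_t-Z_t$ converges in law to an exponential variable with rate $\nu$. As $s(\cdot,\eta_0)$ is bounded and continuous on $(-\infty,0]$, inequality \eqref{excess} proves the second assertion of Theorem \ref{merton}.

\emph{Step 2: a subsistence level.} Let $U_1(c,h)=U(c-1,h-1)$ for $c\ge1$ and $U_1=-\infty$ for $c<1$, with inherited peak $2$. This utility is peak-averse. At the state $(z,h+1)$ its consumption is $c(z,h)+1$, its wealth is $W+1/r$, and its share is $s_1=sW/(W+1/r)$. Its optimal wealth and share are therefore
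\[
X^1_t=X^*_t+1/r,\qquad S^1_t=S_t\,\frac{X^*_t}{X^*_t+1/r}.
\]
The process $S$ does not depend on $z_0$, and $X^*$ is proportional to $e^{z_0/\rho}$. So $\ln X^1_t$ and $S^1_t$ have bounded and strictly positive derivatives in $z_0$. Thus $\mac>0$ for every $T$.

Let $\tau$ be an independent exponential time with rate $\delta$, and put $\phi_t=\partial_zs_1(Z_t,H_t+1)$. By \eqref{WH}, $\bar Z_\tau-Z_\tau$ is exponential with rate $\nu_\delta$ and independent of $\bar Z_\tau$. Integration by parts gives
\[
\E\phi_\tau=\nu_\delta\big(\E s_1(\bar Z_\tau,H_\tau+1)-\E S^1_\tau\big)\le\nu_\delta\big(1/\rho-\E S^1_\tau\big).
\]
As $z_0\to\infty$, $\E S^1_\tau$ tends to $\E S_\tau$, which exceeds $1/\rho$ by \eqref{excess}. So $\E\phi_\tau$ is finite and negative for large $z_0$. Since $\phi$ is bounded above, $\E\phi_\tau=\int_0^\infty\delta^2Te^{-\delta T}\av{\phi}\,dT$. Hence $\mic<0<\mac$ for some $T$.

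Finally, $s_1\le1/R$. If $\nu\ge0$, the number $1/R$ can be taken arbitrarily close to $1+\nu$. \qed

\section{Proof of Proposition \ref{smile}}\label{appD}
(a) The function $\hat c(z,h)$ equals $\lambda h$ for $z\le z_-$, $\alpha h+z/\beta_1$ on $[z_-,0]$, $\alpha h+z/\beta_2$ on $[0,z_+]$, and $h$ for $z\ge z_+$. Hence
\[
F_h(z,h)=-\alpha e^{-z}+(1-\alpha)(e^{-z_+}-e^{-z})^++(\alpha-\lambda)(e^{-z}-e^{-z_-})^+ .
\]
This is strictly increasing in $z$, and so is $G_h$. For $z\ge z_+$, integration shows that $ne^{z_+}G_h(z,h)$ is the left side of \eqref{root} at $\ell=e^{z_+-z}$.

The bracket in \eqref{root} is at most $1$. So the left side is strictly decreasing on $[0,1]$, positive at $0$, and at most $(1-\alpha)^q-(1-\alpha)<0$ at $1-\alpha$. This gives the root $\ell(h)$. The bracket is nonincreasing in $h$, so $\ell(h)$ is nonincreasing and $b(h)$ increases strictly to infinity. Since $G_h(z,h)$ has the sign of $z-b(h)$, we get $\eta(z,h)=h$ for $z\le b(h)$ and $\eta(z,h)=b^{-1}(z)$ for $z>b(h)$. Also $\bar G_h=G_h\wedge0$, so $v_h<0$ for $z<b(h)$.

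(b) We write $o_e$ for any term that is $O(e^{-\epsilon h})$ as $h\to\infty$, for some $\epsilon>0$. By the implicit function theorem, $\ell(h)\to\ell_\infty\in(0,1)$ and $\ell'(h)=o_e$. Put
\[
A(h)=\frac{1-e^{-nz_+}}{n\beta_2}+\frac{e^{-nz_+}-e^{-n(z_+-z_-)}}{n\beta_1}.
\]
Then $nA(h)\to1/\beta_2$ and $A'(h)=o_e$. From the formula for $\hat c$,
\begin{align*}
C_z(z,h)&=1/\beta_2+O(e^{-nz})&&\text{for }0\le z\le z_+,\\
C(z,h)&=h-e^{-n(z-z_+)}A(h)&&\text{for }z_+\le z\le b(h),\\
C(b(h'),h)&=h'-\ell(h')^nA(h')&&\text{for }h'\ge h .
\end{align*}
So $C_z=1/((1-\alpha)\beta_2)+o_e$ uniformly in $z>b(h)$, and $C(\cdot,h)$ is Lipschitz uniformly in large $h$. We have
\[
rW_z(z,h)=\int_0^\infty pe^{-pt}C_z(z+t,h)\,dt .
\]
Hence $rW_z(b(h),h)=1/((1-\alpha)\beta_2)+o_e$. The amount in the stock is $\kappa W_z$, which proves (b).

(c) The function $s(\cdot,h)$ is continuous, and $C_z$ is continuous except at $b(h)$. We use
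\[
rW_{zz}=p(rW_z-C_z),\qquad s_z=\frac{WW_{zz}-W_z^2}{W^2},\qquad
\lambda h\le rW\le h+O(1)\quad\text{for }z\le b(h).
\]
At $z=z_+/2$, both $rW_z$ and $C_z$ equal $1/\beta_2+o_e$. So $WW_{zz}\to0$, and $s_z<0$ for large $h$. The same argument gives $s_z(b(h)+,h)<0$. On the other side of $b(h)$,
\[
rW_{zz}(b(h)-,h)\to\frac p{\beta_2}\Big(\frac1{1-\alpha}-\ell_\infty^n\Big)>0 .
\]
Since $W\to\infty$ and $W_z$ stays bounded, $s_z(b(h)-,h)>0$ for large $h$. Finally, $C$ and $rW$ both tend to $\lambda h>0$ as $z\to-\infty$, so $s\to0$. The implied relative risk aversion is $1/s$, and (c) follows. \qed

\end{document}
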